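# Convex Joint Recovery From $K=o(\sqrt n)$ Measurement Vectors With a Shared Gaussian Matrix: The Phase Transition of Every Convex Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many measurements a convex program needs to recover an $n\times K$ matrix whose columns are all observed through the same $m\times n$ Gaussian matrix, *i.e.*, in the multiple measurement vector (MMV) model. For $K=1$, the answer is the statistical dimension of the descent cone. We introduce its replacement for $K\ge2$, the *weighted dimension* $d$. For a closed cone, $d$ is the value of a denoising game: one player sets the noise covariance across the measurement vectors, and the other weights them.

An exact duality theorem for $d$ is established first. It is then used to prove that, for every convex cone, recovery switches from failure to success at $m=d\pm o(n)$ when $K^2=o(n)$, and at $m=(1\pm o(1))d$ when $K^2\log n=o(d)$. No separability or symmetry is assumed, and both exact and noise-stable recovery are covered. An example shows that the condition $K^2=o(n)$ cannot be weakened.

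## 1 Introduction

Convex programs can recover a structured signal from fewer linear measurements than it has entries. For one signal and a Gaussian measurement matrix, the number of measurements they need is known. Recovery succeeds when the null space of the matrix misses a convex cone, and this starts to happen when the number of rows reaches the statistical dimension of the cone [3]. The statement applies to every convex regularizer.

In the MMV model, $K$ related signals are observed through one common matrix and decoded jointly. The null space then consists of $K$ copies of a single random subspace. It is far from uniformly distributed, so the theory of [3] does not apply.

### 1.1 Motivation & Objective

Determe, Louveaux, Jacques and Horlin [1] consider measurement vectors with different noise levels. Their algorithm, simultaneous orthogonal matching pursuit with noise stabilization (SOMP-NS), multiplies the data by a weight matrix before decoding. They ask which weights best answer a given set of noise levels.

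Our objective is to show that the same question, asked of a convex denoiser, determines the number of measurements needed for convex joint recovery. This holds even for noiseless measurements. The intuition is that undersampling acts as a noise of its own, which need not be spread evenly over the $K$ signals.

### 1.2 Detailed contribution

We attach a number $d\in[0,n]$ to every convex cone of $n\times K$ matrices and prove three results.

1. For a closed cone, $d$ has two equal descriptions, one by the cone and one by its polar (Theorem 1). This identity holds for all $n$ and $K$.
2. For a shared Gaussian matrix, the transition occurs at $d\pm O(K^{1/2}n^{3/4})$. It occurs at $(1\pm o(1))d$ if $K^2\log n=o(d)$. The bounds are nonasymptotic and their constants do not depend on the cone (Theorem 3).
3. For some cones, the transition differs from $d$ by a constant times $K^2$ (Theorem 4).

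The results concern convex decoders. They give no new guarantee for SOMP-NS itself.

### 1.3 Related work

The case $K=1$ is due to Amelunxen, Lotz, McCoy and Tropp [3], after the sufficient conditions of Gordon [4] and Chandrasekaran *et al.* [5]. The link between that transition and a denoising risk is developed in [6, 7].

For the MMV model, [1, 2] analyze greedy algorithms under unequal noise levels. Eldar and Rauhut [8] give average-case guarantees for $\ell_{2,1}$ minimization. Obozinski, Wainwright and Jordan [9] find the support recovery threshold of the group Lasso. Stojnic [10] obtains exact block-sparse thresholds when the null space is uniformly distributed. Dey and Donoho [11] locate the $\ell_{2,1}$ transition for a shared matrix by extensive experiments. In [12], the MMV transition is stated to be the statistical dimension divided by $K$. Section 7 shows that this value is correct under a symmetry assumption, but not for all cones.

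Gaussian min-max comparisons are extended in [13] and, closest to this paper, in [14]. The latter proves that a convex-concave problem with matrix variables and an auxiliary problem have asymptotically equal values, and applies this to the multivariate group Lasso. It also shows that the usual tail comparison fails for $K\ge2$. An asymptotic equality of values does not by itself decide whether an arbitrary cone meets a subspace, because matrices in the cone may be arbitrarily close to lower rank. We do not use [14], and we know of no earlier threshold theorem valid for all cones when $K\ge2$.

Several ideas are borrowed. For linear subspaces, Theorem 1 reduces to a form of the semistability criterion behind operator scaling [15, 16]. The equations of Lemma 3 are modeled on matrix state evolution [17]. Lemma 6 is an exchange argument in the style of Lindeberg's method and the cavity method. Lemma 7 is a routine variant of the small-ball method [18].

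### 1.4 Outline

Section 2 states the model and Section 3 defines $d$. Section 4 gathers the tools. Section 5 proves the duality theorem and Section 6 the phase transition. Section 7 evaluates $d$ for two families of cones.

### 1.5 Conventions

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}A^TB$. We write $|H|=(H^TH)^{1/2}$. A *polar factor* of $H$ is a matrix $O$ with $O^TO=I$ and $H=O|H|$. Polar factors and minimizers are chosen measurably.

All cones are convex and contain $0$. For a cone $\mathcal D$, put $\mathcal DQ=\{HQ:H\in\mathcal D\}$ and
$$\mathcal D^\circ=\{V:\langle V,H\rangle\le0\ \ \forall H\in\mathcal D\},\qquad \Delta(W,\mathcal D)=\inf_{V\in\mathcal D}\|W-V\|.$$
The Frobenius projection onto a closed cone $\mathcal C$ is $\Pi_{\mathcal C}$.

A random matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables, and $G$ is always standard. We write $Z\sim\mathcal N(\Sigma)$ if $Z$ has $n$ independent centered Gaussian rows of covariance $\Sigma$. The letter $c$ denotes a positive absolute constant that may change from line to line. In a hypothesis, it is taken large enough.

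## 2 Signal model

### 2.1 Context

We observe
$$Y=\Phi X+E,$$
where $X\in\mathbb R^{n\times K}$ is fixed, $\Phi\in\mathbb R^{m\times n}$ is standard and $E$ is noise. The prior knowledge is a closed convex set $\mathcal K\ni X$. The main example is $\mathcal K=\{X':f(X')\le f(X)\}$ for a convex regularizer $f$. Given an invertible weight matrix $Q\in\mathbb R^{K\times K}$, the decoder returns
$$\hat X\in\operatorname*{arg\,min}_{X'\in\mathcal K}\|(Y-\Phi X')Q\|_F.$$
The weights in [1] are diagonal. Here they may also mix the measurement vectors.

### 2.2 Recovery criteria

Recovery is *exact* if $X$ is the only point $X'\in\mathcal K$ with $\Phi X'=\Phi X$. For a sublevel set, this says that $X$ is the unique minimizer of $f$ under the noiseless constraints. Recovery is *stable* if there is a finite $L$ such that $\|\hat X-X\|_F\le L\|E\|_F$ for every $E$ and every minimizer $\hat X$.

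Let $\operatorname{null}\Phi=\{H:\Phi H=0\}$.

**Lemma 1.** *Let $\mathcal D$ be the cone generated by $\mathcal K-X$ and let $\mathcal C$ be its closure. Recovery is exact if and only if $\mathcal D\cap\operatorname{null}\Phi=\{0\}$. It is stable if and only if $\mathcal C\cap\operatorname{null}\Phi=\{0\}$. If $\|\Phi HQ\|_F\ge\kappa\|HQ\|_F$ on $\mathcal C$ with $\kappa>0$, then $\|(\hat X-X)Q\|_F\le2\|EQ\|_F/\kappa$.*

*Proof.* The first claim is immediate. Comparing $\hat X$ with $X$ gives $\|\Phi(\hat X-X)Q\|_F\le2\|EQ\|_F$, hence the last claim. If $\mathcal C\cap\operatorname{null}\Phi=\{0\}$, compactness provides such a $\kappa$. Otherwise $\|\Phi(X'-X)\|_F/\|X'-X\|_F$ is arbitrarily small for suitable $X'\in\mathcal K$, and $X'$ is a minimizer when $E=\Phi(X'-X)$. ∎

The two criteria can be far apart. Take $K=2$, $f(X')=\|x_1'\|_1+\|x_2'\|_2^2$ and $X=(x,0)$ with $x\neq0$. Exact recovery is $\ell_1$ recovery of $x$. However, $\mathcal C$ contains every $(0,h)$, so stability requires $m\ge n$. We therefore also treat cones that are not closed.

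## 3 Towards a weighted statistical dimension

### 3.1 The noise stabilization game

Suppose that $X+\tau Z$ is observed directly, with $Z\sim\mathcal N(\Sigma)$, and is projected onto $\mathcal K$ with weights $Q$. To first order in $\tau$, the weighted error is $\tau\,\Pi_{\mathcal CQ}(ZQ)$. For a closed cone $\mathcal C\subset\mathbb R^{n\times K}$, we define the normalized risk and the *weighted dimension* by
$$r(\Sigma,Q)=\frac{\mathbb E\|\Pi_{\mathcal CQ}(ZQ)\|_F^2}{\operatorname{tr}(Q^T\Sigma Q)},\qquad d(\mathcal C)=\sup_{\Sigma\succeq0,\ \Sigma\ne0}\ \inf_{Q\text{ invertible}}r(\Sigma,Q).\tag{1}$$
For diagonal matrices, the denominator is the weighted noise power $\sum_kq_k^2\sigma_k^2$ that appears in [1]. For $K=1$, $d(\mathcal C)$ is the statistical dimension $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}G\|_F^2$.

Clearly $0\le d(\mathcal C)\le n$. A change of variables shows that $d(\mathcal CT)=d(\mathcal C)$ for every invertible $T$. The event $\mathcal C\cap\operatorname{null}\Phi=\{0\}$ has the same invariance.

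### 3.2 Certificates

A *certificate with error $e$* for a cone $\mathcal D$ consists of a nonzero $\Sigma\succeq0$, a matrix $Z\sim\mathcal N(\Sigma)$ and a square-integrable random $H\in\mathcal D$ such that
$$\mathbb E\,(Z-H)^T(Z-H)\preceq e\,\Sigma.\tag{2}$$
It is *full* if $\Sigma\succ0$. Let $e(\mathcal D)$ be the infimum of the errors of all certificates, and $e^+(\mathcal D)$ the infimum over full ones. The choice $H=0$ shows that $e\le e^+\le n$.

If $H$ lies in the closure $\overline{\mathcal D}$ and $H_0$ in the relative interior of $\mathcal D$, then $H+\tau H_0\in\mathcal D$ for all $\tau>0$. When $\Sigma\succ0$, this changes the error by $O(\tau)$. Hence
$$e^+(\mathcal D)=e^+(\overline{\mathcal D}).\tag{3}$$

## 4 Technical background for the theoretical analysis

### 4.1 Gaussian inequalities

The following facts are classical [19, 20].

- If $g$ is $L$-Lipschitz for the Frobenius norm, then $\operatorname{Var}g(G)\le L^2$. Each of the events $\pm(g(G)-\mathbb Eg(G))\ge u$ has probability at most $\exp(-u^2/2L^2)$. The expected maximum of $N$ such functions exceeds their largest mean by at most $L\sqrt{2\log N}$.
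- For a standard $p\times k$ matrix with $p\ge k$, $\mathbb E\|G\|\le\sqrt p+\sqrt k$ and $\mathbb E\sigma_{\min}(G)\ge\sqrt p-\sqrt k$.
- (Sudakov–Fernique.) If one centered Gaussian process has smaller increment variances than another, it has a smaller expected supremum.

Let $\Xi$ be standard of size $b\times K$ with $b\ge K$. By rotation invariance, $\mathbb E|\Xi|=\beta I$ for a scalar $\beta=\beta(b,K)$. A uniformly chosen singular value $s$ of $\Xi$ has $\mathbb Es=\beta$, $\mathbb Es^2=b$ and $\mathbb Es^4=b(b+K+1)$. Hölder's inequality $(\mathbb Es^2)^3\le(\mathbb Es)^2\,\mathbb Es^4$ and Jensen's inequality give
$$b-K-1\le\beta^2\le b.\tag{4}$$

### 4.2 Convexity

For a closed cone, $W=\Pi_{\mathcal C}W+\Pi_{\mathcal C^\circ}W$ with orthogonal summands.

If $g$ is closed, proper and $\gamma$-strongly convex, then $\varphi(W)=\max_H\{\langle W,H\rangle-g(H)\}$ is convex. Its gradient is the maximizer, is $1/\gamma$-Lipschitz, and satisfies [21]
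$$\gamma\|\nabla\varphi(W)-\nabla\varphi(W')\|_F^2\le\langle\nabla\varphi(W)-\nabla\varphi(W'),W-W'\rangle.\tag{5}$$

We also use the minimax theorem for a continuous convex-concave function on two convex sets, one of which is compact [22]. Finally, duality of norms gives
$$\langle W,H\rangle\le\Delta(W,\mathcal C^\circ)\,\|H\|_*\qquad(H\in\mathcal C).\tag{6}$$

### 4.3 A finite set of weights

**Lemma 2.** *For $0<\eta\le1$, there is a set $\mathcal B_\eta$ of at most $(c/\eta)^{K^2}$ positive definite $K\times K$ matrices of trace $(1+\eta)^2$ with the following property. Every $B\succeq0$ of trace one satisfies $B\preceq B'$ for some $B'\in\mathcal B_\eta$.*

*Proof.* Take a maximal subset of the Frobenius unit sphere that is $\eta/\sqrt K$-separated in operator norm. The open operator balls of half this radius around its points are disjoint. They lie in the Frobenius ball of radius $3/2$, whose volume is at most $(c/K)^{K^2}$. The operator ball of radius $4\sqrt K$ has Gaussian measure, hence volume, at least $1/2$. So the subset has at most $(c/\eta)^{K^2}$ points.

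If $M$ is one of these points and $\|B^{1/2}-M\|\le\eta/\sqrt K$, then
$$B\preceq(1+\eta)MM^T+(1+\eta^{-1})\frac{\eta^2}{K}I.$$
The right-hand side has trace $(1+\eta)^2$. ∎

## 5 Weighted dimension: general theoretical results

### 5.1 Self-consistent noise levels and weights

We first build a regularized equilibrium of the game. Fix a closed cone $\mathcal C$ and $t,\gamma>0$. Given $\Sigma\succeq0$ and $B\succ0$, let $G,G_0$ be independent and standard, and set
$$Z=G\Sigma^{1/2},\qquad W=ZB+G_0,\qquad P=B\Sigma B+I,\qquad\Lambda=B+\gamma I.$$
Thus $W\sim\mathcal N(P)$. Let $H$ maximize $\langle W,H\rangle-\frac12\langle H\Lambda,H\rangle$ over $\mathcal C$. The optimality conditions are
$$V:=W-H\Lambda\in\mathcal C^\circ,\qquad\langle V,H\rangle=0.\tag{7}$$

By Section 4.2, the Jacobian of $W\mapsto H$ is symmetric and lies between $0$ and $I/\gamma$ almost everywhere. Let $\chi$ be the expected sum of its $n$ diagonal $K\times K$ blocks, one for each row. Then $0\preceq\chi\preceq(n/\gamma)I$, and Gaussian integration by parts gives
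$$\mathbb EW^TH=P\chi,\qquad\mathbb EZ^TH=\Sigma B\chi.\tag{8}$$
Put $R=\mathbb EH^TH$.

**Lemma 3.** *There is a pair $(\Sigma,B)$ for which*
$$R=t\Sigma,\qquad\chi=tB^{-1}-I,\qquad\operatorname{tr}(B\Sigma B)\le nK/\gamma.$$

*Proof.* The maximizer is continuous in $(W,\Lambda)$ and $\|H\|_F\le\|W\|_F/\gamma$. By dominated convergence and (8), $R$ and $\chi$ are continuous in $(\Sigma,B)$.

Fix $L>nK/(t\gamma^2)$ and let $\theta=1/\max\{1,\operatorname{tr}R/(tL)\}$. The map $(\Sigma,B)\mapsto(\theta R/t,\ t(\chi+I)^{-1})$ sends the compact convex set
$$\{\Sigma\succeq0:\operatorname{tr}\Sigma\le L\}\times\{B:t(1+n/\gamma)^{-1}I\preceq B\preceq tI\}$$
into itself. By Brouwer's theorem it has a fixed point, at which $R\succeq t\Sigma$ and $\chi=tB^{-1}-I$.

Equations (7) and (8) give $\operatorname{tr}\Lambda R=\operatorname{tr}P\chi$. Therefore
$$t\operatorname{tr}B\Sigma+\gamma t\operatorname{tr}\Sigma\le\operatorname{tr}\Lambda R=t\operatorname{tr}B\Sigma-\operatorname{tr}B\Sigma B+\operatorname{tr}\chi,$$
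and so $\gamma t\operatorname{tr}\Sigma+\operatorname{tr}B\Sigma B\le nK/\gamma$. In particular $\operatorname{tr}\Sigma<L$, which forces $\theta=1$. ∎

### 5.2 Duality

As $\gamma\to0$, the equilibrium produces a certificate either for the cone or for its polar.

**Theorem 1 (Duality).** *For every closed cone $\mathcal C\subset\mathbb R^{n\times K}$,*
$$d(\mathcal C)=n-e(\mathcal C)=e^+(\mathcal C^\circ).$$

*Proof.* We prove three inequalities.

*First, $n-e(\mathcal C)\le d(\mathcal C)$.* Given a certificate (2) and any invertible $Q$,
$$\mathbb E\|\Pi_{\mathcal CQ}(ZQ)\|_F^2\ge\mathbb E\|ZQ\|_F^2-\mathbb E\|(Z-H)Q\|_F^2\ge(n-e)\operatorname{tr}Q^T\Sigma Q.$$

*Second, $d(\mathcal C)\le e^+(\mathcal C^\circ)$.* Take a full certificate for $\mathcal C^\circ$ with error $e$ and covariance $TT^T$. Since $(\mathcal CT)^\circ=\mathcal C^\circ T^{-T}$, we may replace $\mathcal C$ by $\mathcal CT$ and assume
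$$\mathbb E(G-V)^T(G-V)\preceq eI,\qquad V\in\mathcal C^\circ.$$
After conditioning on $G$, we may take $V$ to be a function of $G$.

Given $\Sigma\ne0$ and $\tau>0$, let $B=(\Sigma+\tau I)^{-1/2}$ and $Q=B^{1/2}$. Since $B\Sigma B\preceq I$, we can realize $G$ as $ZB$ plus an independent centered Gaussian matrix. Define $H\in\mathcal C$ by $HQ=\Pi_{\mathcal CQ}(ZQ)$. Then
$$\mathbb E\|HQ\|_F^2=\mathbb E\langle ZB,H\rangle=\mathbb E\langle G,H\rangle\le\mathbb E\langle G-V,H\rangle\le(e\operatorname{tr}B^{-1})^{1/2}(\mathbb E\|HQ\|_F^2)^{1/2}.$$
Hence $r(\Sigma,Q)\le e\operatorname{tr}B^{-1}/\operatorname{tr}B\Sigma$. Both traces tend to $\operatorname{tr}\Sigma^{1/2}$ as $\tau\to0$, so $d(\mathcal C)\le e$.

*Third, $e^+(\mathcal C^\circ)\le n-e(\mathcal C)$.* It suffices to show that, for each $t>0$, either $e^+(\mathcal C^\circ)\le t$ or $e(\mathcal C)\le n-t$. Take the pairs of Lemma 3 along a sequence $\gamma\to0$.

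Suppose that $\gamma^2\operatorname{tr}\Sigma\to0$ along a subsequence. For every vector $v$, the Cauchy–Schwarz inequality gives
$$\|\Sigma^{1/2}\Lambda v\|_2\le\|\Sigma^{1/2}Bv\|_2+\gamma\sqrt{\operatorname{tr}\Sigma}\,\|v\|_2\le\sqrt{1+\gamma^2\operatorname{tr}\Sigma}\,\sqrt{v^TPv}.$$
By (7),
$$\mathbb E(W-V)^T(W-V)=t\Lambda\Sigma\Lambda\preceq t(1+\gamma^2\operatorname{tr}\Sigma)P.$$
Since $P\succ0$, it follows that $e^+(\mathcal C^\circ)\le t$.

Otherwise $\gamma\operatorname{tr}\Sigma\to\infty$. By (8) and Lemma 3,
$$\mathbb E(Z-H)^T(Z-H)=(n-t)\Sigma+\Sigma B+B\Sigma,$$
where $\|\Sigma B\|_F^2\le\operatorname{tr}\Sigma\cdot nK/\gamma=o((\operatorname{tr}\Sigma)^2)$. Divide $Z$ and $H$ by $\sqrt{\operatorname{tr}\Sigma}$, so that $\mathbb E\|H\|_F^2=t$.

Along a subsequence, $\Sigma/\operatorname{tr}\Sigma$ tends to some $\Sigma_0$ of trace one, $Z$ tends in $L^2$ to $Z_0=G\Sigma_0^{1/2}$, and $H$ tends weakly in $L^2$ to some $H_0$. The $\mathcal C$-valued variables form a closed convex subset of $L^2$, so $H_0\in\mathcal C$. Weak lower semicontinuity gives
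$$\mathbb E\|(Z_0-H_0)v\|_2^2\le(n-t)\,v^T\Sigma_0v$$
for every $v$. Hence $e(\mathcal C)\le n-t$. ∎

For a cone that is not closed, we now define
$$d(\mathcal D):=n-e(\mathcal D).$$

The second step of the proof contains a weighting rule. If $\mathcal C^\circ$ has a full certificate with covariance $P$ and error $e$, and if $\Sigma\succ0$, then $r(\Sigma,Q)\le e$ when $B=QQ^T$ solves $B\Sigma B=P$. This $B$ is the matrix geometric mean of $P$, which depends only on the cone, and of the inverse noise covariance. The simulations of [1] suggest a comparable mixture of noiseless and inverse-variance weights for SOMP-NS.

### 5.3 Singular covariances

A certificate with singular $\Sigma$ involves only some linear combinations of the $K$ signals. For $M\in\mathbb R^{k\times K}$ of rank $k\ge1$, put
$$\mathcal D_M=\{H\in\mathbb R^{n\times k}:HM\in\mathcal D\}.$$
Multiplying a certificate by $M$ shows that $d(\mathcal D_M)\le d(\mathcal D)$.

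**Lemma 4.** *If $e>e(\mathcal D)$, then some $\mathcal D_M$ has a certificate with covariance $I$ and error $e$. For this $M$, $d((\mathcal D_M)^\circ)\le e$.*

*Proof.* In (2), write $\Sigma=M^TM$ with $M$ of full row rank, so that $Z=GM$. For $v\in\ker M$, (2) gives $Hv=0$ almost surely. Thus $H=H'M$ with $H'\in\mathcal D_M$, and $\mathbb E(G-H')^T(G-H')\preceq eI$. The last claim follows from Theorem 1, because the polar of $(\mathcal D_M)^\circ$ contains $\mathcal D_M$. ∎

## 6 Theoretical analysis for the Gaussian matrix case

We first show that a full certificate for the polar implies recovery. Applying this result to polar cones then gives the converse.

### 6.1 From covariances to the operator norm

**Lemma 5.** *If $\mathcal D$ has a certificate with covariance $I$ and error $e$, then for $0<\eta\le1$,*
$$\mathbb E\Delta(G,\mathcal D)\le(1+\eta)\big(\sqrt e+cK\sqrt{\log(c/\eta)}\big).$$

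*Proof.* Let $g_B(G)=\inf_{V\in\mathcal D}\|(G-V)B^{1/2}\|_F$, which increases with $B$. The minimax theorem and Lemma 2 give
$$\Delta(G,\mathcal D)^2=\max_{B\succeq0,\ \operatorname{tr}B=1}g_B(G)^2\le\max_{B\in\mathcal B_\eta}g_B(G)^2.$$
For $B\in\mathcal B_\eta$, the function $g_B$ is $(1+\eta)$-Lipschitz and has mean at most $(1+\eta)\sqrt e$. Apply the bound on expected maxima from Section 4.1. ∎

### 6.2 Exchanging Gaussian noise for measurements

The next lemma replaces the matrix $G$, a little at a time, by blocks of rows of $\Phi$.

**Lemma 6.** *Let $\mathcal C$ be a closed cone with $\mathbb E\Delta(G,\mathcal C^\circ)\le\sqrt t$. Let $A_1,\dots,A_N$ be independent standard $b\times n$ matrices with $b\ge K$, and let $\beta=\beta(b,K)$. Suppose that $0<\eta<1$ and*
$$(1-\eta)^2\beta^2N\ge(1+\eta)t.\tag{9}$$
*Then*
$$\rho:=\mathbb E_G\sup_{H\in\mathcal C,\ \|H\|_F\le1}\Big\{\langle G,H\rangle-\frac1{\sqrt{\eta N}}\sum_{i=1}^N\|A_iH\|_*\Big\}$$
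*satisfies $\mathbb E\rho\le4\sqrt{bK}/\eta$.*

*Proof.* Appending zero rows to the matrices of $\mathcal C$ changes nothing, so assume $n\ge K$. Define
$$\varphi_{j,\lambda}(W)=\max_{H\in\mathcal C}\Big\{\langle W,H\rangle-\sum_{i\le j}\|A_iH\|_*-\lambda\|H\|_*-\tfrac12\|H\|_F^2\Big\}.$$
For $0\le j\le N$, set
$$v_j=N-j+\eta N,\qquad\lambda_j=(1-\eta)\beta(N-j),\qquad F_j=\mathbb E\,\varphi_{j,\lambda_j}(\sqrt{v_j}\,G).$$

*Initial value.* The variable $\Delta=\Delta(G,\mathcal C^\circ)$ is a 1-Lipschitz function of $G$, so $\mathbb E(\Delta-\sqrt t)_+^2\le1$. By (6),
$$\varphi_{0,\lambda}(W)\le\tfrac K2\big(\Delta(W,\mathcal C^\circ)-\lambda\big)_+^2.$$
Condition (9) says that $\lambda_0\ge\sqrt{v_0t}$. Therefore $F_0\le Kv_0/2\le KN$.

*One exchange.* Fix $j<N$. Let $\varphi=\varphi_{j,\lambda_{j+1}}$, $W_0=\sqrt{v_{j+1}}\,G$ and $W_1=W_0+G'$, where $G'$ is standard and independent of everything else. Put $H_i=\nabla\varphi(W_i)$ for $i=0,1$, and $x=\mathbb E\|H_1\|_*$. Using $H_1$ as a candidate in $\varphi_{j,\lambda_j}(W_1)$ gives
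$$F_j\ge\mathbb E\varphi(W_1)-(1-\eta)\beta x.\tag{10}$$

Let $O$ be a polar factor of $H_0$. It is independent of $A=A_{j+1}$. Put $\Xi=AO$ and let $U$ be the polar factor of $\Xi$. Since $\|AH\|_*\ge\langle U,AH\rangle$,
$$\varphi_{j+1,\lambda_{j+1}}(W_0)\le\varphi(W_0-A^TU),\qquad A^TU=O|\Xi|+(I-OO^T)A^TU.$$

Condition on $W_0$ and $A_1,\dots,A_j$. Then $\Xi$ is standard and independent of $A(I-OO^T)$. Given $\Xi$ as well, $-(I-OO^T)A^TU$ therefore has the law of $(I-OO^T)G'$. By Jensen's inequality, adding the independent centered term $OO^TG'$ can only increase the mean of $\varphi$. Since $\nabla\varphi$ is 1-Lipschitz and $\Xi$ is independent of $(O,H_1)$,
$$F_{j+1}\le\mathbb E\varphi(W_1-O|\Xi|)\le\mathbb E\varphi(W_1)-\beta\,\mathbb E\langle O,H_1\rangle+\tfrac12bK.$$
Moreover,
$$\langle O,H_1\rangle\ge\|H_0\|_*-\|H_1-H_0\|_*\ge\|H_1\|_*-2\sqrt K\,\|H_1-H_0\|_F.$$
Together with (10), this yields
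$$F_{j+1}-F_j\le-\eta\beta x+2\beta\sqrt K\,\big(\mathbb E\|H_1-H_0\|_F^2\big)^{1/2}+\tfrac12bK.\tag{11}$$

*Change of the maximizer.* The matrix $H_0$ is independent of $G'$, and the conditional mean of $G'$ given $W_1,A_1,\dots,A_j$ is $W_1/v_j$. By (5),
$$\mathbb E\|H_1-H_0\|_F^2\le\mathbb E\langle H_1,G'\rangle=\mathbb E\langle H_1,W_1\rangle/v_j.$$
Now let $\Delta=\Delta(W_1/\sqrt{v_j},\mathcal C^\circ)$. Optimality of $H_1$ along its ray and (6) give
$$\|H_1\|_F^2\le\langle H_1,W_1\rangle\le\sqrt{v_j}\,\Delta\,\|H_1\|_*,$$
whence $\|H_1\|_*\le K\sqrt{v_j}\,\Delta$. We use $\Delta\le2\sqrt t+(\Delta-2\sqrt t)_+$ and $\Delta\,(\Delta-2\sqrt t)_+\le(\Delta-\sqrt t)_+^2$ to obtain
$$\mathbb E\|H_1-H_0\|_F^2\le2x\sqrt{t/v_j}+K.$$

*Summation.* Insert this bound in (11), and use $-\eta x+2\sqrt{ax}\le a/\eta$ with $a=2K\sqrt{t/v_j}$. Since $\beta\le b$,
$$F_{j+1}-F_j\le\frac{2\beta K}{\eta}\sqrt{t/v_j}+\tfrac52bK.$$
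We have $\sum_{j<N}v_j^{-1/2}\le2\sqrt N$, $\beta\le\sqrt b$ and, by (9), $t\le bN$. Thus $F_N\le8bKN/\eta$.

By homogeneity, $\varphi_{N,0}(\sqrt{\eta N}\,G)$ equals $\eta N/2$ times the square of the supremum in the definition of $\rho$. Hence $(\mathbb E\rho)^2\le2F_N/(\eta N)\le16bK/\eta^2$. ∎

### 6.3 Recovery above the threshold

Lemma 6 shows that the part of $\mathcal C$ nearly annihilated by the blocks has small Gaussian width $w(\mathcal T)=\mathbb E\sup_{H\in\mathcal T}\langle G,H\rangle$. A few more rows remove that part.

**Lemma 7.** *Let $\mathcal T$ be a nonempty subset of the Frobenius unit sphere of $\mathbb R^{n\times K}$, and let $A$ be standard of size $p\times n$ with $p\ge K$. With probability at least $1-\exp(-u^2/2)$,*
$$\inf_{H\in\mathcal T}\|AH\|_F\ge\sqrt{2p/\pi}-6w(\mathcal T)-u.$$

*Proof.* Let $a_i^T$ be the rows of $A$ and put $S(H)=\sum_i\|a_i^TH\|_2\le\sqrt p\,\|AH\|_F$. Concavity of the square root gives $\mathbb ES(H)\ge p\sqrt{2/\pi}$. Let $g\in\mathbb R^p$ and $\Gamma\in\mathbb R^{p\times K}$ be standard and independent of $A$. Gaussian symmetrization and two uses of the Sudakov–Fernique inequality give
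$$\begin{aligned}\mathbb E\sup_{\mathcal T}(\mathbb ES-S)&\le\sqrt{2\pi}\,\mathbb E\sup_{\mathcal T}\sum_ig_i\|a_i^TH\|_2\\&\le\sqrt{2\pi}\,\mathbb E\sup_{\mathcal T}\langle\Gamma,AH\rangle\le\sqrt{2\pi}\,\mathbb E\|\Gamma\|\,w(\mathcal T).\end{aligned}$$
The last term is at most $6\sqrt p\,w(\mathcal T)$. Finally, $\inf_{\mathcal T}S/\sqrt p$ is 1-Lipschitz in $A$. ∎

**Theorem 2 (Stable recovery after weighting).** *Let $\mathcal C\subset\mathbb R^{n\times K}$ be a closed cone and $0<\varepsilon\le1$. Suppose that $m\ge(1+\varepsilon)d(\mathcal C)$ and $m\ge cK^2/\varepsilon^4$. There is an invertible $Q$, not depending on $\Phi$, such that with probability at least $1-2\exp(-\varepsilon^2m/c)$,*
$$\|\Phi HQ\|_F\ge\frac\varepsilon c\sqrt{\frac mK}\;\|HQ\|_F\qquad\text{for all }H\in\mathcal C.$$

*Proof.* Let $\eta=\varepsilon/100$ and $t_0=m/(1+50\eta)>d(\mathcal C)$. By Theorem 1, $\mathcal C^\circ$ has a full certificate with error $t_0$. Write its covariance as $QQ^T$ and replace $\mathcal C$ by $\mathcal CQ$, so that the covariance becomes $I$. Lemma 5 and the lower bound on $m$ give $\mathbb E\Delta(G,\mathcal C^\circ)\le\sqrt t$ with $t=(1+\eta)^4t_0$.

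Take $b=\lceil(K+1)/\eta\rceil$ and $N=\lceil(1+5\eta)t/b\rceil$. By (4), $\beta^2\ge(1-\eta)b$, so (9) holds. Also $Nb\le(1+11\eta)t_0$. We can therefore split $\Phi$ into blocks $A_1,\dots,A_N$ and a remainder with $p\ge\varepsilon m/4\ge K$ rows.

Let $\kappa=\sqrt{\varepsilon m}/100$. Lemma 6 gives $\mathbb E\rho\le7K\eta^{-3/2}\le\kappa/2$. Since $\|AH\|_*\le\|A\|_F\|H\|_F$, the function $\rho$ is $\eta^{-1/2}$-Lipschitz in $(A_1,\dots,A_N)$. So $\rho\le\kappa$, except with probability $\exp(-\eta\kappa^2/8)$. In that case the set
$$\mathcal T=\Big\{H\in\mathcal C:\|H\|_F=1,\ \sum_i\|A_iH\|_*\le\kappa\sqrt{\eta N}\Big\}$$
is empty or has $w(\mathcal T)\le2\kappa$.

Apply Lemma 7 to the remaining rows with $u=\kappa$. As $\sqrt{2p/\pi}\ge39\kappa$, we get $\|\Phi H\|_F\ge\kappa$ on $\mathcal T$, except with probability $\exp(-\kappa^2/2)$. Every other $H\in\mathcal C$ of unit norm satisfies
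$$\sqrt{NK}\,\|\Phi H\|_F\ge\sum_i\|A_iH\|_*>\kappa\sqrt{\eta N}.$$
In both cases, $\|\Phi H\|_F\ge\kappa\sqrt{\eta/K}$. ∎

### 6.4 Failure below the threshold

Two more lemmas are needed. The first turns recovery for the polar into failure for the cone.

**Lemma 8.** *Let $\mathcal D\subset\mathbb R^{p\times k}$ be a cone, closed or not, and let $m\le p-2$. If $\Phi$ and $\Psi$ are standard of sizes $m\times p$ and $(p-m-1)\times p$, then*
$$\mathbb P[\mathcal D\cap\operatorname{null}\Phi\ne\{0\}]\ge\mathbb P[\mathcal D^\circ\cap\operatorname{null}\Psi=\{0\}].$$

*Proof.* Append a standard row to $\Phi$ to get $\Phi_+$. The row space of $\Phi_+$ has the same law as $\ker\Psi$. So, with the probability on the right, no $U\ne0$ has $\Phi_+^TU\in\mathcal D^\circ$. This means that $(\Phi_+\mathcal D)^\circ=\{0\}$.

The convex set $\Phi_+\mathcal D$ is then dense, hence equal to $\mathbb R^{(m+1)\times k}$. It contains a matrix whose only nonzero row is the last one. A preimage in $\mathcal D$ is a nonzero element of $\operatorname{null}\Phi$. ∎

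The second lemma reduces the ambient dimension. It is needed only when $d$ is much smaller than $n$.

**Lemma 9.** *Let $0<\eta\le1/100$ and $ck^2\eta^{-3}\log(2n)\le t\le n$. Suppose that a closed cone $\mathcal C\subset\mathbb R^{n\times k}$ has a certificate with covariance $I$ and error $n-(1-\eta)t$. Let $A$ be standard of size $p\times n$, where $p=\lceil t/\eta\rceil$. With probability at least $1-c\exp(-\eta^3t/4)$,*
$$d((A\mathcal C)^\circ)\le p-(1-24\eta)t.$$

*Proof.* Put $u=\eta^{3/2}\sqrt t$ and $t_1=(1-7\eta)t$. The hypothesis gives $u^2\ge ck^2\log(2n)$ and $p\le n^2$. Let $G'$ be standard of size $p\times k$ and independent of $A$, with polar factor $O'$. Then $G=A^TO'$ is standard.

*A matrix of the cone aligned with $G$.* Use Lemma 2 in dimension $k$. For $B'\in\mathcal B_{1/n}$, the function
$$g(G)=\|\Pi_{\mathcal CB'^{1/2}}(GB'^{1/2})\|_F\big/\sqrt{\operatorname{tr}B'}$$
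is 1-Lipschitz, and $\mathbb Eg^2\ge(1-\eta)t$ by the certificate. Hence $\mathbb Eg\ge\sqrt{(1-\eta)t}-1$. By a union bound, outside an event of probability $2\exp(-u^2/4)$, we have $\|G\|\le3\sqrt n$ and $g^2\ge(1-6\eta)t$ for every $B'$.

Let $B\succeq0$ have trace one and take $B'\succeq B$. Since $\operatorname{tr}(B'-B)\le3/n$,
$$\inf_{H\in\mathcal C}\langle B,(G-H)^T(G-H)\rangle\le\langle B',G^TG\rangle-g^2\operatorname{tr}B'\le\langle B,G^TG\rangle+27-(1-6\eta)t.$$
As $\eta t>27$, the minimax theorem provides $H=H(G)\in\mathcal C$ with
$$G^TH+H^TG-H^TH\succeq t_1I.$$
The singular values of $H$ therefore lie in $[t_1/(6\sqrt n),\,6\sqrt n]$. Let $O$ be its polar factor and put $S=G^TO$. For a unit vector $v$,
$$\|O^TGv\|_2^2\ge2\langle Gv,Hv\rangle-\|Hv\|_2^2\ge t_1,$$
so $\|S^{-1}\|\le t_1^{-1/2}$.

*Its image approximates $G'$.* Write $AO=O'S+J$ with $J=(I-O'O'^T)AO$. Given $G'$ and $G$, the matrix $J$ is a projection of a standard $p\times k$ matrix. So $\|J\|$ and $\|G'\|$ are at most $a=\sqrt p+2u$, except with probability $2\exp(-u^2/2)$.

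Put $\tau=t_1/(t_1+a^2)$ and $T=\tau|H|^{-1}S^{-1}|G'|$. Then
$$G'-AHT=\big((1-\tau)O'-\tau JS^{-1}\big)|G'|.$$
Since $O'^TJ=0$, the operator norm of this matrix is at most
$$a\sqrt{(1-\tau)^2+\tau^2a^2/t_1}=\frac{a^2}{\sqrt{a^2+t_1}}\le\frac p{\sqrt{p+t_1}}+4u=:\ell.$$
The last step uses that $a\mapsto a^2/\sqrt{a^2+t_1}$ is 2-Lipschitz.

*Fixing the weights.* Both $\|T\|$ and $\|AH\|$ are at most $n^c$. We may thus round $T$ to a fixed set of at most $n^{ck^2}$ invertible matrices, at the cost of replacing $\ell$ by $\ell+1$.

By Markov's inequality, for $A$ outside an event of probability $c\exp(-u^2/4)$, the construction succeeds with probability at least $1/2$ over $G'$. For such an $A$, one matrix $T$ of the set satisfies
$$\mathbb P_{G'}[\Delta(G',A\mathcal CT)\le\ell+1]\ge\tfrac12n^{-ck^2}.$$
Concentration then gives
$$\big(\mathbb E_{G'}\Delta(G',A\mathcal CT)^2\big)^{1/2}\le\ell+2+ck\sqrt{\log(2n)}\le\ell+u.$$
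Take a point of the closure of $A\mathcal CT$ nearest to $G'$ in operator norm, and multiply both matrices by $T^{-1}$. This is a full certificate for the closure of $A\mathcal C$, with error $(\ell+u)^2$. By Theorem 1,
$$d((A\mathcal C)^\circ)\le p-t_1+\frac{t_1^2}p+10u\sqrt p+25u^2\le p-(1-24\eta)t.\qquad∎$$

### 6.5 The phase transition

We can now state the main result.

**Theorem 3 (Phase transition for a shared Gaussian matrix).** *Let $\mathcal D\subset\mathbb R^{n\times K}$ be any convex cone, closed or not, and let $d=d(\mathcal D)$. Let $\Phi\in\mathbb R^{m\times n}$ be standard and $0<\varepsilon\le1$.*

*(a) If $m\ge(1+\varepsilon)d$ and $m\ge cK^2/\varepsilon^4$, then $\mathcal D\cap\operatorname{null}\Phi=\{0\}$ with probability at least $1-c\exp(-\varepsilon^2m/c)$.*

*(b) If $m\le d-\varepsilon n$ and $n\ge cK^2/\varepsilon^4$, then $\mathcal D\cap\operatorname{null}\Phi\ne\{0\}$ with probability at least $1-c\exp(-\varepsilon^2n/c)$.*

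*(c) If $m\le(1-\varepsilon)d$ and $d\ge cK^2\varepsilon^{-7}\log(2n)$, then $\mathcal D\cap\operatorname{null}\Phi\ne\{0\}$ with probability at least $1-c\exp(-\varepsilon^3d/c)$.*

*Proof.* (a) Let $\mathcal C=\overline{\mathcal D}$ and $t=m/(1+\varepsilon/2)>d$. Theorem 1, applied to $\mathcal C^\circ$, and (3) give
$$e(\mathcal C^\circ)=n-e^+(\mathcal C)\le n-e(\mathcal D)<t.$$
By Lemma 4, there is an $M$ of rank $k\ge1$ such that the polar of $(\mathcal C^\circ)_M$ has weighted dimension at most $t$. That polar contains $\mathcal DM^T$, since $\langle V,HM^T\rangle=\langle VM,H\rangle$. Apply Theorem 2 to it. Except with probability $2\exp(-\varepsilon^2m/c)$, every $H\in\mathcal D\cap\operatorname{null}\Phi$ has $HM^T=0$.

If $k=K$, we are done. Otherwise, let the rows of $M'$ be a basis of $\ker M$. Then $H=H'M'$ with $H'\in\mathcal D_{M'}\cap\operatorname{null}\Phi$. The cone $\mathcal D_{M'}$ is deterministic, has fewer columns, and has weighted dimension at most $d$. We repeat the argument, at most $K$ times in all. The factor $K$ from the union bound is absorbed because $\varepsilon^2m\ge cK^2$.

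(b) Let $h=n-m\ge\varepsilon n$. Lemma 4 provides $M$ with
$$d((\mathcal D_M)^\circ)\le n-d+\varepsilon n/2\le h-\varepsilon n/2.$$
Put $m'=h-1$ and $\varepsilon'=\varepsilon n/(4h)$. Then
$$m'\ge(1+\varepsilon')\,d((\mathcal D_M)^\circ),\qquad\varepsilon'^4m'\ge\varepsilon^4n/512,\qquad\varepsilon'^2m'\ge\varepsilon^2n/32.$$
Apply Theorem 2 to $(\mathcal D_M)^\circ$ with $m'$ rows, and then Lemma 8. With the stated probability, there is a nonzero $H\in\mathcal D_M\cap\operatorname{null}\Phi$. The matrix $HM$ is a nonzero element of $\mathcal D\cap\operatorname{null}\Phi$.

(c) Let $\eta=\varepsilon/100$, and take $M$ from Lemma 4 with error $n-(1-\eta)d$. Apply Lemma 9 to the closure of $\mathcal D_M$ with $t=d$. With the required probability,
$$d((A\mathcal D_M)^\circ)\le p-(1-\varepsilon/4)d.$$
Put $m'=p-m-1\ge p/2$ and $\varepsilon'=\varepsilon d/(2p)\ge\varepsilon^2/400$. Then
$$m'\ge(1+\varepsilon')\,d((A\mathcal D_M)^\circ),\qquad\varepsilon'^4m'\ge\varepsilon^7d/c,\qquad\varepsilon'^2m'\ge\varepsilon^3d/c.$$
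Let $\Phi'$ be standard of size $m\times p$ and independent of $A$. Given $A$, Theorem 2 and Lemma 8 provide, with the stated probability, an $H\in\mathcal D_M$ with $AH\ne0$ and $\Phi'AH=0$. The kernel of $\Phi'A$ is a uniformly distributed subspace of codimension $m$, as is the kernel of $\Phi$. ∎

With Lemma 1, the theorem has the following consequences when $K^2=o(n)$.

- Exact recovery starts at $d(\mathcal D)\pm o(n)$ and stable recovery at $d(\overline{\mathcal D})\pm o(n)$. The window has width $O(K^{1/2}n^{3/4})$.
- Below the second threshold, with high probability, no weighting of the residual makes the decoder stable.
- Under the hypotheses of Theorem 2, its weights give $\|(\hat X-X)Q\|_F\le c\,\varepsilon^{-1}\sqrt{K/m}\,\|EQ\|_F$ for every $E$. The constant depends on neither the cone nor the noise levels.

### 6.6 Sharpness of the condition on $K$

Certificates control averages of $K\times K$ matrices. When $K^2$ is comparable to $d$, the fluctuations of these matrices can move the threshold.

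**Theorem 4.** *For all large $K$ and every $n\ge102K^2$, there is a closed cone $\mathcal C\subset\mathbb R^{n\times K}$ with $d(\mathcal C)\ge n-102K^2$ and the following property. If $m\ge d(\mathcal C)-K^2/400$, then $\mathcal C\cap\operatorname{null}\Phi=\{0\}$ with probability tending to one as $K\to\infty$.*

*Proof.* Let $k=K-1$, and first take $n=n_0:=1+k^2+k+100k^2$. Let $\mathcal C$ consist of the matrices
$$H=\begin{pmatrix}\tau&0\\ \operatorname{vec}M&0\\0&M\\0&U\end{pmatrix},\qquad M\in\mathbb R^{k\times k},\quad U\in\mathbb R^{100k^2\times k},\quad\|U\|\le\frac{\tau}{100\sqrt k}.$$

*Lower bound on $d$.* Let $\operatorname{vec}\Gamma$ and $G_U$ be the blocks of $G$ in the positions of $\operatorname{vec}M$ and $U$. Choose $\tau=1$ and $M=\Gamma/(\sqrt{10}\,k)$. Let $U$ be the polar factor of $G_U$ divided by $100\sqrt k$.

The matrices $D=\mathbb EG^TH$ and $R=\mathbb EH^TH$ are diagonal. We have $D_{11}=k/\sqrt{10}$ and $R_{11}=1.1$. For $j\ge2$, (4) gives $D_{jj}=(1-o(1))\sqrt k/10$, while $R_{jj}=0.1001/k$. Thus $D_{jj}^2/R_{jj}\ge k^2/11$ for all $j$ when $k$ is large.

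With $Z=GRD^{-1}$ and $\Sigma=R^2D^{-2}$,
$$\mathbb E(Z-H)^T(Z-H)=n\Sigma-R\preceq(n-k^2/11)\Sigma.$$
Hence $d(\mathcal C)\ge k^2/11$.

*Recovery with fewer rows.* Let $m=\lceil0.088k^2\rceil$ and split $\Phi=(a,A_1,A_2,A_3)$ according to the row blocks of $H$. The equation $\Phi H=0$ reads
$$\tau a+A_1\operatorname{vec}M=0,\qquad A_2M+A_3U=0.$$
If $\tau=0$, then $U=0$, and $M=0$ because $A_2$ is injective. So let $\tau=1$.

Taking the inner product of the first equation with $a$ gives $\|a\|_2\le\|\Gamma'\|_*\|M\|$, where $\operatorname{vec}\Gamma'=A_1^Ta/\|a\|_2$ is standard. The quarter-circle law [23] gives $\|\Gamma'\|_*=(\frac8{3\pi}+o(1))k^{3/2}$ in probability. The second equation gives $\sigma_{\min}(A_2)\|M\|\le\|A_3\|/(100\sqrt k)$.

With probability tending to one, $\|a\|_2$ and $\sigma_{\min}(A_2)$ are at least $(1-o(1))\sqrt m$, and $\|A_3\|\le10.3k$. A nonzero solution would then force
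$$m\le(1+o(1))\tfrac8{3\pi}\cdot0.103\,k^2<0.088\,k^2,$$
a contradiction. Note that $k^2/11-\lceil0.088k^2\rceil>K^2/400$ for large $k$, and that extra measurements only shrink the null space.

*Larger $n$.* Append $\ell=n-n_0$ unconstrained rows to $H$. Taking $H=Z$ on these rows shows that $d\ge\ell+k^2/11$. With $\ell+\lceil0.088k^2\rceil$ measurements, projecting out the $\ell$ new columns of $\Phi$ returns us to the previous case. ∎

If $n$ is any fixed large multiple of $K^2$, the discrepancy is a fixed fraction of $n$ and of $d$. The condition $K^2=o(n)$ is therefore optimal, and the condition $K^2\log n=o(d)$ is optimal up to the logarithm.

## 7 Particular cones

### 7.1 Symmetric cones

Weighting is unnecessary when the cone treats all directions of $\mathbb R^K$ alike.

**Corollary 1.** *Suppose that $L\mathcal DO=\mathcal D$ for a family of pairs $(L,O)$ of orthogonal matrices. Suppose also that the only symmetric matrices commuting with all these $O$ are multiples of $I$. Then $d(\mathcal D)=d(\overline{\mathcal D})=\delta(\overline{\mathcal D})/K$.*

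*Proof.* Let $\mathcal C=\overline{\mathcal D}$, $\delta=\delta(\mathcal C)$, $H=\Pi_{\mathcal C}G$ and $V=G-H\in\mathcal C^\circ$. The matrices $\mathbb EH^TH$ and $\mathbb EV^TV$ commute with every $O$. They therefore equal $(\delta/K)I$ and $(n-\delta/K)I$. The first identity gives $e^+(\mathcal C^\circ)\le\delta/K$. The second, with (3), gives $e(\mathcal D)\le n-\delta/K$. By Theorem 1, $\delta/K\le d(\mathcal D)\le d(\mathcal C)\le\delta/K$. ∎

This applies to a balanced version of the second sign pattern of [1], in which the nonzero rows of $X$ run equally often through $\{\pm\mu\}^K$. The regularizer need only be invariant under row permutations and signed column permutations.

It also covers complex Gaussian measurements. Represent $u+iv\in\mathbb C^n$ by
$$H=\begin{pmatrix}u&v\\-v&u\end{pmatrix}\in\mathbb R^{2n\times2}.$$
Then $(\Phi_1+i\Phi_2)(u+iv)=0$ if and only if $(\Phi_1,\Phi_2)H=0$. Every such $H$ satisfies $LHO=H$ for
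$$L=\begin{pmatrix}0&-I\\I&0\end{pmatrix},\qquad O=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
So every convex cone in $\mathbb C^n$ has its transition at $\delta/2\pm o(n)$ complex measurements, where $\delta$ is the statistical dimension of its closure in $\mathbb R^{2n}$.

### 7.2 Linear subspaces

**Corollary 2.** *For a subspace $\mathcal L\subset\mathbb R^{n\times K}$, $d(\mathcal L)$ is the maximum of $\dim(\mathcal L_M)/k$ over $1\le k\le K$ and all $M\in\mathbb R^{k\times K}$ of rank $k$.*

*Proof.* For $e>e(\mathcal L)$, taking traces in Lemma 4 gives $nk-\dim\mathcal L_M\le ek$ for some $M$. So the maximum is at least $d(\mathcal L)$.

Conversely, let $e>d(\mathcal L)$. Both sides are invariant under weighting. By Theorem 1, we may assume that $\mathbb E(G-V)^T(G-V)\preceq eI$ with $V\perp\mathcal L$. We may also take $M$ with orthonormal rows. Then $GM^T$ is standard and $VM^T\perp\mathcal L_M$. Hence $\dim\mathcal L_M\le\mathbb E\|(G-V)M^T\|_F^2\le ek$. ∎

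For example, the matrices supported on their first column have $\delta/K=n/K$, whereas $d=n$.

## 8 Future work

For $K=1$, the transition has width $O(\sqrt n)$ [3], so the exponent $3/4$ obtained here is probably not optimal. The logarithm in Theorem 3(c) may also be removable.

Theorem 4 shows that a different quantity is needed for general cones once $K$ reaches the order of $\sqrt n$. Finally, the error bound of Section 6.5 is only an upper bound. The weights that minimize the recovery error for given noise levels remain to be found.

## 9 Conclusion

We have defined a weighted dimension for convex cones of matrices and proved an exact duality theorem for it. For a shared Gaussian matrix and $K=o(\sqrt n)$ measurement vectors, it locates the phase transition of every convex cone up to $o(n)$, and this range of $K$ is the largest possible. For closed cones, it is the denoising risk under the least favorable noise covariance once the measurement vectors have been weighted optimally.

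## References

[1] J.-F. Determe, J. Louveaux, L. Jacques, F. Horlin, "Simultaneous orthogonal matching pursuit with noise stabilization: theoretical analysis," arXiv:1506.05324.

[2] J.-F. Determe, J. Louveaux, L. Jacques, F. Horlin, "On the noise robustness of simultaneous orthogonal matching pursuit," arXiv:1602.03400.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[4] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.* 1317, 1988.

[5] V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[6] D. L. Donoho, I. Johnstone, A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

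[7] S. Oymak, B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, 2016.

[8] Y. C. Eldar, H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," arXiv:0904.0494.

[9] G. Obozinski, M. J. Wainwright, M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, 2011.

[10] M. Stojnic, "Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds," arXiv:1304.0001.

[11] A. Dey, D. Donoho, "Optimal vector compressed sensing using James Stein shrinkage," arXiv:2505.00326.

[12] S.-W. Hu, G.-X. Lin, S.-H. Hsieh, W.-J. Liang, C.-S. Lu, "Performance analysis of joint-sparse recovery from multiple measurements and prior information via convex optimization," arXiv:1509.06655.

[13] D. Akhtiamov, D. Bosch, R. Ghane, N. K. Varma, B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356.

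[14] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[15] A. D. King, "Moduli of representations of finite dimensional algebras," *Quart. J. Math.*, 1994.

[16] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. System Sci.*, 2004.

[17] A. Javanmard, A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Inf. Inference*, 2013.

[18] V. Koltchinskii, S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[19] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[21] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

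[22] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[23] V. A. Marchenko, L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, 1967.
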